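\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}

\title{A Short Convergence Proof for a Continuous-Time Approximation of
Stochastic Gradient Descent without Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent without replacement (SGDo) can be modelled by a
Young differential equation driven by an epoched Brownian motion. Perko
introduced this model and showed that, for strongly convex objectives and
learning rates $(1+ct)^{-\beta}$ with $\beta\in(0,1)$, its solution converges
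almost surely at the rate $t^{-\beta}\sqrt{\log t}$. We prove this theorem in
about a page, using one integration by parts, one differential inequality and
the Borel--Cantelli lemma. The proof needs no Hessian and lowers the constant
$4.7L/\lambda+1.2$ to $(L/\lambda+1)/\sqrt2$. We also correct the dependence on
the period $T$. The original factor $T^{1/2-\beta}$ is right when $t$ counts
epochs. In the time variable of the equation it has to be $T^{1/2}$, as a lower
bound shows.
\end{abstract}

\section{Introduction}

Suppose that a risk function $\cR:\R^d\to\R$ is to be minimized using $N$
sampled losses $R_0,\dots,R_{N-1}$. SGD without replacement passes through the
sample once per epoch, in an order given by a permutation $\pi^j$:
\[
\chi_{n+1}=\chi_n-\eta_n\nabla R_{\pi^j(k)}(\chi_n),
\qquad n=jN+k,\quad 0\le k<N .
\]
As a continuous-time model of this recursion, \citet{perko2025} proposed the
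equation
\begin{equation}\label{eq:main}
dY_t=-u_t\nabla\cR(Y_t)\,dt+u_t\,\sigma\,d\hat W_t,
\qquad u_t=\frac1{(1+ct)^\beta}.
\end{equation}
The driver $\hat W$ is an \emph{epoched Brownian motion}. It has the same
increment over each epoch $[jT,(j+1)T]$, because each epoch uses the same data.
The main theorem of that paper says that, for smooth and strongly convex $\cR$,
the solution approaches a random point $Y_\infty$ at the rate
$u_t\sqrt{\log t}$.

The original proof solves the linearized equation by variation of constants and
estimates each epoch with the Young--Lo\`eve inequality. It controls the
H\"older norms of the noise with the Borell--TIS inequality and sums over the
epochs using regular variation. Finally, it passes to the nonlinear equation
through the H\"older continuity of the Hessian.

None of these steps is needed if we measure the distance from $Y_t$ to a moving
point. Let $\xi$ be the noise $\sigma\hat W$ with its linear trend removed. The
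path $Y_\infty+u_t\xi_t$ carries all the roughness of $Y$, so the difference of
the two is differentiable. Strong convexity makes this difference shrink
whenever it exceeds a fixed multiple of $u_t|\xi_t|$. The only thing we have to
know about the noise is therefore the size of $|\xi_t|$.

\subsection{Summary of Contributions}

\begin{itemize}
\item We give a short, self-contained proof of the convergence theorem for
\eqref{eq:main}, for all epoched Brownian motions and all $\beta\in(0,1)$
(Theorem~\ref{thm:main}). It yields a smaller constant and does not require
$\cR$ to be twice differentiable.
\item The same proof removes the logarithm when the driver has finitely many
distinct epochs (Theorem~\ref{thm:finite}).
\item We prove a lower bound of the same order for random reshuffling
(Proposition~\ref{prop:lower}). It shows that the original statement, read
literally, is false for large $T$, so that our correction is necessary.
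\end{itemize}

\subsection{Related Work}

Diffusion models of SGD, also called stochastic modified equations (SMEs), were
developed by \citet{mandt2015} and \citet{li2017}. Almost sure rates for the
discrete algorithm SGDo were obtained by \citet{gurbuzbalaban2021}. The model
\eqref{eq:main}, the identification of its limit and the rate
$t^{-\beta}\sqrt{\log t}$ are due to \citet{perko2025}; see also
\citet[Chapter~6]{perkothesis}. We know of no other proof of that theorem. Like
the original, ours combines a pathwise estimate with a Borel--Cantelli bound on
the noise.

Comparison with a moving point is an established idea.
\citet[Equation~(4) and Theorem~1]{mishchenko2020} compare the iterates of SGDo
with the minimizer shifted by the step size times a partial sum of gradients,
and obtain bounds in expectation for constant step sizes. Our path
$Y_\infty+u_t\xi_t$ is the continuous-time analogue of their sequence. In
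quasi-stochastic approximation, \citet[Theorem~3.1]{chen2020} divide the error
by the learning rate and identify the integrated noise as its oscillating part;
see also \citet{lauand2022}. Their theorem assumes a Lipschitz Jacobian and a
forcing signal generated by a flow on a compact set, so it does not cover
\eqref{eq:main}. \citet{chong1999} derive rates for stochastic approximation
from conditions on individual noise sequences.

Our tools are classical. Subtracting additive noise to obtain an ordinary
differential equation is the simplest case of the method of \citet{doss1977}
and \citet{sussmann1978}. The proof of Proposition~\ref{prop:decay} is the
usual Lyapunov argument for ultimate boundedness
\citep[Section~4.8]{khalil2002}.

\section{SMEs driven by epoched Brownian motions}

A Brownian bridge in $\R^d$ is a continuous process on $[0,1]$ whose
coordinates are independent standard Brownian bridges from $0$ to $0$.

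\begin{definition}
Let $B^0,B^1,\dots$ be Brownian bridges in $\R^d$, let $V$ be a standard
Gaussian vector and let $T>0$. The associated \emph{epoched Brownian bridge}
$X$ and \emph{epoched Brownian motion} $\hat W$ of period $T$ are
\[
X_{j+s}=B^j_s\quad(j\in\mathbb N_0,\ s\in[0,1]),
\qquad
\hat W_t=\sqrt T\,X_{t/T}+\frac t{\sqrt T}\,V\quad(t\ge0).
\]
\end{definition}

\citet{perko2025} also requires the bridges to be jointly Gaussian and
independent of $V$. We use neither condition. Identical bridges model
\emph{single shuffle}, and independent bridges model \emph{random reshuffling}.

A solution of \eqref{eq:main} is a continuous path satisfying the integrated
equation. The integral against $\hat W$ is the Young integral, that is, the
pathwise limit of left-point Riemann sums.

\section{Main result}

Throughout, $\beta\in(0,1)$ and $c>0$, the matrix $\sigma\in\R^{d\times d}$ and
the initial value $Y_0$ are arbitrary, and $\op\sigma$ is the spectral norm. We
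assume that $\cR\in C^1(\R^d)$ is $\lambda$-strongly convex and $L$-smooth,
where $0<\lambda\le L$. That is, for all $x,y\in\R^d$,
\begin{equation}\label{eq:R}
\langle\nabla\cR(x)-\nabla\cR(y),x-y\rangle\ge\lambda|x-y|^2,
\qquad
|\nabla\cR(x)-\nabla\cR(y)|\le L|x-y| .
\end{equation}
For each $p\in\R^d$, the strongly convex function
$y\mapsto\cR(y)-\langle p,y\rangle$ has exactly one critical point, namely its
minimizer. So $\nabla\cR$ is bijective, and we may set
\[
Y_\infty=(\nabla\cR)^{-1}(T^{-1}\sigma\hat W_T).
\]

\begin{theorem}\label{thm:main}
Let $Y$ solve \eqref{eq:main} for an epoched Brownian motion of period $T$.
Then, almost surely, as $t\to\infty$,
\begin{equation}\label{eq:bound}
|Y_t-Y_\infty|\le
T^{1/2}\op\sigma\,\frac{L/\lambda+1}{\sqrt2}\,c^{-\beta}\,
\frac{\sqrt{\log t}}{t^\beta}+o\big(t^{-\beta}\sqrt{\log t}\big).
\end{equation}
Equivalently, with $t$ counting epochs,
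\begin{equation}\label{eq:boundEpoch}
|Y_{tT}-Y_\infty|\le
T^{1/2-\beta}\op\sigma\,\frac{L/\lambda+1}{\sqrt2}\,c^{-\beta}\,
\frac{\sqrt{\log t}}{t^\beta}+o\big(t^{-\beta}\sqrt{\log t}\big).
\end{equation}
\end{theorem}

For single shuffle and similar schemes there is no logarithm.

\begin{theorem}\label{thm:finite}
Suppose in addition that, almost surely, only finitely many distinct paths occur
among the $B^j$. Put $M=\max_{j\ge1}\max_{s\in[0,1]}|B^j_s|$. Then, almost
surely, as $t\to\infty$,
\[
|Y_t-Y_\infty|\le
\sqrt T M\op\sigma\Big(\frac L\lambda+1\Big)(ct)^{-\beta}+o(t^{-\beta}).
\]
\end{theorem}

In general, the dependence of \eqref{eq:bound} on $t$, $T$, $c$ and $\sigma$
cannot be improved.

\begin{proposition}\label{prop:lower}
In the setting of Theorem~\ref{thm:main}, suppose that the $B^j$ are
independent. Then, almost surely,
\[
\limsup_{t\to\infty}\frac{|Y_t-Y_\infty|}{u_t\sqrt{\log t}}
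\ge\frac12\sqrt{T/2}\;\op\sigma .
\]
\end{proposition}

\paragraph{Comparison with existing results}
The main theorem of \citet[Section~3]{perko2025} also assumes that $\cR$ has a
H\"older continuous Hessian. Its conclusion is printed as
\begin{equation}\label{eq:printed}
|Y_t-Y_\infty|\le
T^{1/2-\beta}|\sigma|\Big(4.7\frac L\lambda+1.2\Big)c^{-\beta}\,
\frac{\sqrt{\log t}}{t^\beta}+o\big(t^{-\beta}\sqrt{\log t}\big).
\end{equation}
Whether $|\sigma|$ is read as the Frobenius or the spectral norm, we have
$\op\sigma\le|\sigma|$. Theorem~\ref{thm:main} relates to \eqref{eq:printed} as
follows.
\begin{enumerate}[(a)]
\item With $Y_{tT}$ on the left, \eqref{eq:printed} holds for every $T>0$, by
\eqref{eq:boundEpoch}. This is the statement to which the original argument
leads. That argument writes $Y_t-Y_\infty=\sqrt T\sigma\tilde Y_{t/T}$ and
bounds $|\tilde Y_s|$ by a multiple of $(cTs)^{-\beta}\sqrt{\log s}$. Its last
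step then inserts $s=t$ where $s=t/T$ is required.
\item Exactly as printed, \eqref{eq:printed} follows from \eqref{eq:bound}
whenever $T^\beta\le4$. Indeed, $4(\kappa+1)/\sqrt2\le4.7\kappa+1.2$ for
$\kappa=L/\lambda\ge1$.
\item Exactly as printed, \eqref{eq:printed} is false for large $T$. Take random
reshuffling with $d=1$, $\cR(y)=y^2/2$, $L=\lambda=\sigma=c=1$, $\beta=1/2$ and
$T=800$. Then \eqref{eq:printed} would make the upper limit in
Proposition~\ref{prop:lower} at most $5.9$, but it is at least $10$.
\end{enumerate}

The second theorem of that section treats finitely many epochs. It uses the
largest $\alpha$-H\"older seminorm $C_\alpha$ of the paths
$w_s=\hat W_{(j+s)T}-\hat W_{jT}$, $s\in[0,1]$, over $j\ge1$. Since
$\sqrt TB^j_s=(1-s)(w_s-w_0)-s(w_1-w_s)$, we have $\sqrt TM\le C_\alpha$. Hence
Theorem~\ref{thm:finite} implies that result with its prefactor $T^{1/2-\beta}$
replaced by $c^{-\beta}$. The factor $c^{-\beta}$ is necessary, as we note at
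the end of Section~\ref{sec:proof}.

\section{Growth of epoched Brownian bridges}

A real Brownian bridge $b$ satisfies the classical bound \citep{doob1949}
\begin{equation}\label{eq:doob}
\mathbb P\Big(\max_{s\in[0,1]}b_s>x\Big)\le e^{-2x^2},\qquad x>0 .
\end{equation}
To recall why, note that $W_r=(1+r)b_{r/(1+r)}$ is a Brownian motion. The event
in \eqref{eq:doob} says that the positive martingale $\exp(2xW_r-2x^2r)$, which
starts at $1$, exceeds $e^{2x^2}$. So \eqref{eq:doob} is the maximal inequality
for this martingale.

\begin{lemma}\label{lem:growth}
Every epoched Brownian bridge satisfies
$\limsup_{t\to\infty}|X_t|/\sqrt{\log t}\le1/\sqrt2$ almost surely.
\end{lemma}

\begin{proof}
Fix $a>1$. By compactness of the unit sphere, there is a finite set $F$ of unit
vectors such that $|x|\le a\max_{v\in F}\langle v,x\rangle$ for all $x\in\R^d$.
Each $\langle v,B^j\rangle$ is a real Brownian bridge, so \eqref{eq:doob} gives
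\[
\mathbb P\Big(\max_{s\in[0,1]}|B^j_s|>a^2\sqrt{\tfrac12\log j}\Big)
\le|F|\,j^{-a^2},\qquad j\ge2 .
\]
This is summable in $j$. By the Borel--Cantelli lemma, almost surely
$|X_t|\le a^2\sqrt{\frac12\log t}$ for all large $t$. Let $a\downarrow1$ along a
sequence.
\end{proof}

\section{Young differential equations driven by continuous noise}

This section is deterministic. Fix $y^*\in\R^d$ and a continuous path
$\xi:[0,\infty)\to\R^d$ with $\xi_0=0$, and consider
\begin{equation}\label{eq:centered}
dY_t=-u_t\big(\nabla\cR(Y_t)-\nabla\cR(y^*)\big)\,dt+u_t\,d\xi_t .
\end{equation}
We use two properties of the learning rate, both due to $\beta<1$:
\[
\varepsilon_t:=\frac{|\dot u_t|}{u_t^2}=c\beta(1+ct)^{\beta-1}\longrightarrow0,
\qquad
\int_0^\infty u_t\,dt=\infty .
\]

\subsection{Existence and Uniqueness}

Summation by parts in the Riemann sums shows that $\int_0^tu_s\,d\xi_s$ exists
and equals $u_t\xi_t-\int_0^t\dot u_s\xi_s\,ds$. Set
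\[
m_t=y^*+u_t\xi_t,\qquad Z_t=Y_t-m_t .
\]
Then $Y$ solves \eqref{eq:centered} if and only if $Z$ is continuously
differentiable and
\begin{equation}\label{eq:ode}
\dot Z_t=-u_t\big(\nabla\cR(m_t+Z_t)-\nabla\cR(y^*)\big)-\dot u_t\xi_t .
\end{equation}
The right-hand side is continuous in $t$ and $L$-Lipschitz in $Z_t$. By the
Picard--Lindel\"of theorem, each initial value gives a unique solution on
$[0,\infty)$.

\subsection{Cooling down}

\begin{proposition}\label{prop:decay}
Let $Y$ solve \eqref{eq:centered}. Suppose that $|\xi_t|\le\ell_t$ on some
half-line, on which $\ell$ is positive, non-decreasing and continuously
differentiable. Then
\[
\limsup_{t\to\infty}\frac{|Y_t-y^*|}{u_t\ell_t}\le\frac L\lambda+1 .
\]
\end{proposition}

\begin{proof}
Add and subtract $\nabla\cR(m_t)$ in \eqref{eq:ode}. By \eqref{eq:R},
\begin{align*}
\langle Z_t,\dot Z_t\rangle
&=-u_t\big\langle Z_t,\nabla\cR(m_t+Z_t)-\nabla\cR(m_t)\big\rangle
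-\big\langle Z_t,u_t(\nabla\cR(m_t)-\nabla\cR(y^*))+\dot u_t\xi_t\big\rangle\\
&\le-\lambda u_t|Z_t|^2+(L+\varepsilon_t)\,u_t^2\,|\xi_t|\,|Z_t| .
\end{align*}
Fix $A>L/\lambda$ and put $q_t=|Z_t|/(u_t\ell_t)$. Wherever $q_t>A$, we have
$Z_t\ne0$ and $u_t|\xi_t|\le|Z_t|/A$, and therefore
\[
\frac d{dt}\log q_t
=\frac{\langle Z_t,\dot Z_t\rangle}{|Z_t|^2}
-\frac{\dot u_t}{u_t}-\frac{\dot\ell_t}{\ell_t}
\le u_t\Big(-\lambda+\frac{L+\varepsilon_t}A+\varepsilon_t\Big).
\]
The bracket tends to $L/A-\lambda<0$. So there are $\delta>0$ and $t_0$ such
that
\[
\frac d{dt}\log q_t\le-\delta u_t
\qquad\text{whenever $t\ge t_0$ and $q_t>A$.}
\]
Since $\int_{t_0}^\infty u_t\,dt=\infty$, the function $q$ cannot stay above $A$
forever, so $q_{t_1}\le A$ for some $t_1\ge t_0$. It cannot exceed $A$
afterwards, because it is continuous and decreases wherever it is above $A$.
Hence
\[
|Y_t-y^*|\le|Z_t|+u_t|\xi_t|\le(A+1)u_t\ell_t,\qquad t\ge t_1 .
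\]
Let $A\downarrow L/\lambda$.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:finite}]
Put $\xi_t=\sqrt T\sigma X_{t/T}$. Since $\hat W_T=\sqrt TV$, the definition of
$Y_\infty$ gives
\[
\sigma\hat W_t=\xi_t+t\,\nabla\cR(Y_\infty).
\]
Thus, path by path, \eqref{eq:main} is equation \eqref{eq:centered} with
$y^*=Y_\infty$.

Fix a path for which the conclusion of Lemma~\ref{lem:growth} holds, and let
$K>\sqrt{T/2}\,\op\sigma$. As $\log(t/T)\sim\log t$, we have
$|\xi_t|\le K\sqrt{\log t}$ for large $t$. Apply Proposition~\ref{prop:decay}
with $\ell_t=K\sqrt{\log t}$ and let $K\downarrow\sqrt{T/2}\,\op\sigma$ to get
\[
\limsup_{t\to\infty}\frac{|Y_t-Y_\infty|}{u_t\sqrt{\log t}}
\le\sqrt{T/2}\;\op\sigma\Big(\frac L\lambda+1\Big).
\]
Since $u_t\sim(ct)^{-\beta}$, this is \eqref{eq:bound}. Replacing $t$ by $tT$
gives \eqref{eq:boundEpoch}. For Theorem~\ref{thm:finite}, take instead the
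constant function $\ell_t=K$ and let $K\downarrow\sqrt TM\op\sigma$.
\end{proof}

The convergence theorems are now proved. It remains to justify the correction
of the time scale.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By \eqref{eq:ode}, Theorem~\ref{thm:main} and Lemma~\ref{lem:growth}, almost
surely
\[
|\dot Z_t|\le Lu_t|Y_t-Y_\infty|+\varepsilon_tu_t^2|\xi_t|
=O\big(u_t^2\sqrt{\log t}\big)=o(u_t).
\]
Integrate $\dot Z$ from $s_j=jT$ to $t_j=(j+\frac12)T$. Since $\xi_{s_j}=0$ and
$u_{s_j}\sim u_{t_j}$, we obtain
\begin{equation}\label{eq:half}
\frac{Y_{t_j}-Y_{s_j}}{u_{t_j}}=\sqrt T\,\sigma B^j_{1/2}+o(1),
\qquad j\to\infty .
\end{equation}
Choose a unit vector $v$ with $|\sigma^\top v|=\op\sigma$, which we may assume
to be positive. Then $\langle v,\sigma B^j_{1/2}\rangle=\frac12\op\sigma\,G_j$
with independent standard Gaussian variables $G_j$. For $0<a<\sqrt2$, the
probabilities $\mathbb P(G_j>a\sqrt{\log j})=j^{-a^2/2+o(1)}$ have infinite sum.
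So $\limsup_jG_j/\sqrt{\log j}\ge\sqrt2$ almost surely, by the second
Borel--Cantelli lemma. Since $\log s_j\sim\log t_j\sim\log j$, the triangle
inequality and \eqref{eq:half} yield
\[
2\limsup_{t\to\infty}\frac{|Y_t-Y_\infty|}{u_t\sqrt{\log t}}
\ge\limsup_{j\to\infty}\frac{|Y_{t_j}-Y_{s_j}|}{u_{t_j}\sqrt{\log j}}
\ge\sqrt{T/2}\;\op\sigma .\qedhere
\]
\end{proof}

Equation \eqref{eq:half} does not use independence. For single shuffle it gives
\[
\limsup_{t\to\infty}t^\beta|Y_t-Y_\infty|
\ge\tfrac12c^{-\beta}\sqrt T\,|\sigma B^0_{1/2}|,
\]
so the factor $c^{-\beta}$ in Theorem~\ref{thm:finite} cannot be dropped.

\end{document}
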